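# Weight Sharing Amortizes the Access Cost of Best-Arm Identification for Arms of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting the best of $K$ smooth, strongly convex objectives whose parameters are tied by an affine constraint. Every batch of queries forces a projected gradient step, and the state cannot be reset. If training one arm takes about $1/\varepsilon$ steps, the known upper bound carries the factor $K/\varepsilon$, and known constructions attain it. We show that this cost can be amortized whenever the arms have bounded dimension and far outnumber the free parameters. The objectives need not resemble each other.

Let the feasible set have dimension $D$, let each arm have dimension at most $d$, and let $\chi$ be the ratio of the largest to the smallest access eigenvalue. Assume a common constant step in the stable range, frozen batches, and minimizers within a known radius. For fixed $d$, curvature, noise and gap, we give a $\delta$-correct rule whose cost on every coupling with positive access is, with high probability,
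$$\widetilde O\Big(K+\frac D\varepsilon\min\big\{\chi^{d/2},\,(K/D)^{d/(d+2)}\big\}\Big).$$
For bounded $\chi$ this is $\widetilde O(K+D/\varepsilon)$, which is minimax optimal up to logarithms. For large $\chi$ and $K/D$, and $d\ge3$, we prove a lower bound of the same form as the second term with $d-3$ in place of $d$. The hidden factors grow at least exponentially in $d$, and we show that some exponential dependence is necessary. The main tool is an entropy inequality: after about $D$ randomly chosen arms have been trained, the shared state is nearly optimal for a fraction of all arms that depends on neither $K$ nor $D$.

## 1 Introduction

Candidate models are trained with shared parameters in the hope that work done for one candidate also serves the others (Pham et al., 2018; Bender et al., 2018). Anonymous (2027) gave this setting a fixed-confidence formulation, *coupled best-function identification*. In that theory no training is saved. Their algorithm drives each arm to its own minimizer in turn, so its cost carries an access factor $\Gamma_q$ that sums the training times of all arms. Their lower bounds show that this sum is necessary on explicit classes.

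Those classes have $2(K-1)$ free parameters, whereas a supernet typically has far more candidates than parameters. We ask whether certified selection must still pay for one training per candidate in that case. It might seem that it must. The objectives are unrelated, each may have to be queried near its own minimizer, and every query disturbs the common state. For arms of bounded dimension, the answer is nevertheless no.

**Problem.** The learner must find the arm with the smallest standalone optimum $f_i^\star=\min_z f_i(z)$. It chooses only an arm and a batch size, after which a projected step with prescribed gain $\theta$ is applied. The access matrices $S_i$ have eigenvalues in $[\rho,R]$, and the arms are $\mu$-strongly convex. We write $\varepsilon=\mu\rho\theta$ and $\chi=R/\rho$. In this notation $\Gamma_q=K(1+1/\varepsilon)$.

**Contributions.** The identification results hold under Assumptions 1 and 2. The symbol $\widetilde O$ hides logarithms and factors that depend on $d$, the curvature, the noise and the gap.

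- **Training transfers between unrelated arms.** Start at the origin and train a random number, at most about $D\log D$, of randomly chosen arms. The state is then close to the target of a freshly drawn arm with a probability bounded below independently of $K$ and $D$ (Theorem 1).
- **Algorithm.** Train-and-Sweep replaces $\Gamma_q$ by $K+(D/\varepsilon)\min\{\chi^{d/2},(K/D)^{d/(d+2)}\}$ on every coupling with positive access, at the price of a worse dependence on the gap and curvature (Theorem 2).
- **Vanishing access can be free.** If $\chi$ is bounded and the step is the usual inverse smoothness constant, the cost is $\widetilde O(K)$ however small $\rho$ is (Corollary 1). The earlier factor is of order $K/\rho$.
- **Lower bounds.** The order $K+D/\varepsilon$ is optimal for bounded $\chi$. For $d\ge4$, some polynomial growth in $\min\{\chi,K/D\}$ is unavoidable. When $d\ge\log_2K$, the full cost $K/\varepsilon$ can return (Theorem 3).

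## 2 Related Work

**Best-function identification.** Dorn et al. (2026) study arms that are optimized separately. The closest work is Anonymous (2027), from which we take the protocol, the matrices $S_i$, and the use of a small gradient to certify an optimal value. Our lower bounds also use their device of hiding a modification in a region that the learner must reach. Training uniformly sampled subnetworks is an established heuristic (Guo et al., 2020), and our algorithm uses it as a subroutine.

**Random projections and continual learning.** Training one arm to convergence is a block Kaczmarz step. Standard analyses of inconsistent systems bound the distance to a least-squares solution (Needell & Tropp, 2014) or show that orbits are bounded (Meshulam, 1996; Bauschke & Tung, 2026). Evron et al. (2022) bound forgetting under a random task order independently of the number of tasks, assuming that one vector solves every task. Theorem 1 needs no common solution, and it is a *lower* bound on a small-ball probability.

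Related covering effects are known for freely chosen points or paths, as in covering arrays (Kleitman & Spencer, 1973) and hyperplane search (Antoniadis et al., 2021). Here the targets are unknown and the only available moves are the arms' own gradient steps.

**Entropy methods.** The information that a state retains about the last random map applied to it is a form of the entropy of Furstenberg (1963), which Ledrappier (1984) bounds by contraction rates. Our proof is a finite-time, smoothed analogue for maps that collapse $d$ directions. Lemma 1 is related to the continuity of Gaussian-smoothed entropy (Polyanskiy & Wu, 2016). Passing from a dependent index to an independent one through mutual information is standard in generalization theory (Xu & Raginsky, 2017).

**Table 1:** Dependence on $K$, $D$, $\chi$ and $\varepsilon$, up to logarithms, with all other parameters fixed.

| Setting | Cost | Type |
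|---|---|---|
| Positive access (Anonymous, 2027) | $K/\varepsilon$ | Upper bound |
| Positive access | $K+\frac D\varepsilon\min\{\chi^{d/2},(K/D)^{d/(d+2)}\}$ | Upper bound |
| Bounded $\chi$ | $K+D/\varepsilon$ | Minimax order |
| $d\ge3$, large $\chi$ and $K/D$ | $\frac D\varepsilon\min\{\chi^{(d-3)/2},(K/D)^{(d-3)/(d-1)}\}$ | Lower bound |

## 3 Problem Setup

**Arms and coupling.** There are $K\ge2$ arms. Arm $i$ has a block $x_i\in\mathbb R^{d_i}$ and an unknown objective $f_i$ with minimizer $x_i^\star$. We place the origin at the initial state, so the joint state $x=(x_1,\dots,x_K)$ lies in a known subspace $\mathcal F=\ker A$ of dimension $D$. Let $P$ be the orthogonal projector onto $\mathcal F$, let $E_i$ embed block $i$, and put $S_i=E_i^\top PE_i$.

**Assumption 1 (Arms and access).** *Each $f_i$ is $\mu$-strongly convex and $1$-smooth, $d_i\le d$, and $\|x_i^\star\|\le1$. Moreover $\rho I\preceq S_i\preceq RI$ with $0<\rho\le R\le1$. These constants are public, and the best arm $i^\star$ is unique.*

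Any known smoothness constant and radius can be made equal to one by a change of units. Write $\kappa=1/\mu$ and $\Delta=\min\{1,\min_{i\ne i^\star}(f_i^\star-f_{i^\star}^\star)\}$.

**Oracle and transitions.** In each round the learner selects an arm $i$ and a batch size $B$. It receives $B$ noisy values and gradients at $x_i$, with averages $F$ and $G$. The state then becomes
$$x^+=x-\theta PE_iG.$$

**Assumption 2 (Gain and batches).** *The gain is a prescribed public constant with $0<\theta\le1/R$. Every batch size is allowed. For a public $\sigma$ and all $v>0$, each of $|F-f_i(x_i)|$ and $\|G-\nabla f_i(x_i)\|$ exceeds $v$ with conditional probability at most $2e^{-Bv^2/(2\sigma^2)}$ given the past.*

The largest allowed gain is within a factor of two of the ceiling in Anonymous (2027). Note that $\kappa\chi\le1/\varepsilon$.

**Correctness and cost.** A rule is $\delta$-correct if, on every admissible instance, it stops almost surely and errs with probability at most $\delta$. We write $\tau$ for its number of rounds. Its cost $C_\tau\ge\tau$ is the sum of its batch sizes.

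**Access geometry.** A query of arm $i$ moves the state along $V_i=\operatorname{range}(PE_i)$. The projector onto $V_i$ is $\Pi_i=PE_iS_i^{-1}E_i^\top P$. For $x\in\mathcal F$, the block $x_i$ depends only on $\Pi_ix$, and
$$\|\Pi_ix\|=\|S_i^{-1/2}x_i\|,\qquad D=\operatorname{tr}P=\sum_i\operatorname{tr}S_i\le dKR. \tag{1}$$
Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$.

## 4 Main Results

### 4.1 How many arms does one state serve?

Let $V_1,\dots,V_k\subseteq\mathbb R^D$ be subspaces of dimension at most $d$, with orthogonal projectors $\Pi_j$. A *target of radius $a$* for $V_j$ is a set $\mathcal C_j=\{x:\Pi_jx\in Q_j\}$, where $Q_j$ is a nonempty closed subset of the radius-$a$ ball of $V_j$. For $0<r\le a$, define
$$J=40d\log\frac{2da}{r},\qquad T=\lceil DJ+4D\log(2D)\rceil,\qquad p=\frac1{300}\Big(\frac{r}{37Ja}\Big)^d. \tag{2}$$

**Theorem 1 (Transfer).** *Let $X_0$ be deterministic. For $u=1,\dots,T$, let $i_u$ be uniform on $[k]$ and independent of the past. Let $X_u$ be any random point with $X_u\in\mathcal C_{i_u}$ and $X_u-X_{u-1}\in V_{i_u}$. Let $N$ and $i'$ be uniform on $[T]$ and $[k]$, independent of each other and of the process. Then at least one of the following holds:*

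*(a) $\Pr\big(\operatorname{dist}(X_N,\mathcal C_{i'})\le r\big)\ge p$;*

*(b) $\Pr\big(\|X_N\|^2\le\|X_0\|^2-4JTa^2\big)\ge1/J$.*

*In particular, (a) holds when $X_0=0$.*

*Proof.* See Appendix A.1.

The reason is a balance of information. Each training changes only $d$ directions, so at resolution $r$ it erases about $d\log(a/r)$ nats. The state can store only $\widetilde O(D)$ nats. Over $T$ trainings, therefore, the average training cannot write much more than it erases. It follows that the state reveals little about which arm was trained last. That arm is on target, so a fresh arm must often be close to its target too.

For example, take any linear system in $D$ unknowns with unit rows and right-hand sides in $[-1,1]$, however inconsistent. Run randomized Kaczmarz from the origin for $N$ steps. In expectation, the iterate satisfies a fraction $\Omega(r/\log(2/r))$ of the equations to within $r\le1$.

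### 4.2 Train-and-Sweep

Two obstacles separate Theorem 1 from an algorithm. The learner does not know which arms are close to their minimizers, and checking them moves the state. We address both by testing *guesses* for the minimizers. The tests are designed so that a long test undoes the displacement caused by earlier ones.

**Parameters.** The algorithm runs in phases with thresholds $\gamma=1,\frac12,\frac14,\dots$. Put
$$\eta=\max\Big\{\chi^{-1/2},\Big(\frac D{dK}\Big)^{1/(d+2)}\Big\}\le1.$$
In the phase with threshold $\gamma$, set
$$\gamma'=\frac{\mu\gamma}{100},\qquad \nu=\frac{\mu\gamma\gamma'}{16},\qquad a=\frac2{\sqrt\rho},\qquad r=\frac{\eta\gamma}{8\sqrt\rho},$$
and take $J,T,p$ from Eq. (2). Round $t$ uses the batch size $\max\{1,\lceil2\sigma^2\nu^{-2}\log(16t^2/\delta)\rceil\}$. Whenever a round returns $\|G\|\le\gamma$, its value $F$ becomes the *estimate* of the queried arm.

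The *guesses* of arm $i$ form a $(\gamma/100)$-net of the unit ball of $\mathbb R^{d_i}$, with at most $(300/\gamma)^d$ points. A guess $c$ defines the set
$$\mathcal C_{i,c}=\{x\in\mathcal F:\|x_i-c\|\le\gamma/25\}.$$
By Eq. (1), this is a target of radius $a$ for $V_i$.

**Subroutines.** To *train* arm $i$, query it until a round has $\|G\|\le\gamma'$. To *test* arm $i$ against $y\in\mathcal F$, query it until a round has
$$\|G\|\le\gamma\qquad\text{or}\qquad\langle G,x_i-y_i\rangle<\tfrac34\|G\|^2, \tag{3}$$
where $x_i$ is the queried point. Every round, including the last, triggers its update.

> **Algorithm 1: Train-and-Sweep.** For $\gamma=1,\frac12,\frac14,\dots$:
>
> 1. Activate all arms, discard all estimates, and create the guesses.
> 2. While some arm is active, run an *epoch*:
>    - **Train.** For $u=1,\dots,T$, draw an active arm uniformly and train it. Then leave this loop with probability $1/(T-u+1)$.
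>    - **Sweep.** Let $X$ be the current state. List the pairs $(i,c)$ with $i$ active, $c$ an undeleted guess, and $\operatorname{dist}(X,\mathcal C_{i,c})\le r$. Go through the list, skipping arms that have an estimate. For each remaining pair, test $i$ against $y=\operatorname{Proj}_{\mathcal C_{i,c}}X$ and delete the guess $c$.
>    - Deactivate the arms that have an estimate.
> 3. If one estimate is below all others by more than $2\kappa\gamma^2$, return its arm.

Define
$$\Gamma=K+\frac D\varepsilon\min\big\{\chi^{d/2},(K/D)^{d/(d+2)}\big\},\qquad \mathcal L=\log\frac{eK}{\varepsilon\delta\Delta}.$$

**Theorem 2 (Amortized access).** *Under Assumptions 1 and 2, Algorithm 1 is $\delta$-correct for every $\delta\in(0,1)$. With probability at least $1-\delta$, it returns $i^\star$ and*
$$\tau\le C_d\,\kappa^2(\kappa/\Delta)^{1+d/2}\,\mathcal L^{d+4}\;\Gamma,\qquad C_\tau\le\big(1+C_d\,\sigma^2\kappa^6\Delta^{-2}\mathcal L\big)\,\tau.$$

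*Proof.* See Appendices A.2 and A.3.

**Corollary 1 (Balanced access).** *Under the same assumptions, fix $d,\kappa,\sigma,\Delta,\delta$ and an upper bound on $\chi$. Then $C_\tau=\widetilde O(K+D/\varepsilon)$ with probability at least $1-\delta$. If also $\theta=1$, then on the same event $C_\tau=O(K\log^{d+5}K)$, uniformly in $\rho$.*

*Proof.* The first claim is immediate from Theorem 2. If $\theta=1$, Eq. (1) gives $1/\varepsilon\le D/\varepsilon\le dK\chi\kappa$. Hence $\Gamma=O(K)$ and $\mathcal L=O(\log K)$. ∎

**Discussion.** Take $\theta=1$. Under consensus, $S_i=I/K$, so $\Gamma_q$ is of order $K^2$ while Corollary 1 gives $\widetilde O(K)$. Next let the arms be all $d$-subsets of $D$ shared coordinates. Then $K=\binom Dd$ and $S_i=\frac D{dK}I$, so the order $D^{2d-1}$ falls to $\widetilde O(D^d)$.

The saving is not confined to small gains. For any $\chi$, and even at $\theta=1/R$,
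$$\Gamma/\Gamma_q\le\varepsilon+(D/K)^{2/(d+2)}.$$

### 4.3 Lower bounds

**Theorem 3 (Limits of amortization).** *Let $\mu<1$, $0<\Delta\le10^{-4}(1-\mu)$ and $\delta\le1/8$. Each coupling below has a noiseless instance with gap $\Delta$ that satisfies Assumption 1. On that instance, for every gain $\theta\le1/R$ and every $\delta$-correct rule, the stated bound holds with probability at least $1/2$.*

*(a) Take $m$ disjoint consensus groups, each with $n$ arms of dimension $d$, so that $K=mn\ge2$, $D=md$ and $\chi=1$. Then*
$$\tau\ge\max\Big\{\frac K4,\ \frac{\mu}{128\,\varepsilon}\min\Big\{K,\frac{2^dD}d\Big\}\Big\}.$$

*(b) Let $D\ge d\ge3$, $K\ge3^dD$ and $\chi\ge4d$. There is a coupling with at most $K$ arms of dimension $d$, with $\dim\mathcal F\le D$ and $R/\rho=\chi$, on which*
$$\tau\ge c_d\,\mu\,\frac D\varepsilon\min\big\{\chi^{(d-3)/2},(K/D)^{(d-3)/(d-1)}\big\}.$$

*Proof.* See Appendix A.4.

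For fixed $d$, part (a) matches Corollary 1 up to logarithms. With $m=1$, $n=2^d$ and $\theta=1$, it gives $\tau\ge4^d/128$, while $\Gamma=O(\kappa d2^d)$. Thus the prefactor of $\Gamma$ in Theorem 2 cannot be polynomial in $d$ and $\mathcal L$.

Part (b) identifies what limits amortization. When access is anisotropic, progress accumulates slowly along one direction of an arm and is lost quickly along the fast directions of the next.

**Limitations.** For unbounded $\chi$ we do not determine the exact exponent: the bounds differ by a shift of three in $d$. Theorem 2 improves the dependence on $K$ and $\varepsilon$, but its dependence on $\Delta$ and $\kappa$ is worse than that of Anonymous (2027), and its constants are too large for practical use. It also requires frozen batches, a common constant gain and a known radius.

## A Proofs and Technical Details

**Guide to the proofs.** Appendix A.1 proves Theorem 1. Appendix A.2 gives deterministic bounds for the subroutines, and Appendix A.3 combines them into Theorem 2. Appendix A.4 proves Theorem 3. Auxiliary letters are local to each subsection.

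### A.1 Proof of Theorem 1

Let $Z\sim\mathcal N(0,I_D)$ be independent of everything else, and let $h$ denote differential entropy. For $s>0$ and a bounded random vector $Y$, put
$$\Psi(Y)=I(Y;Y+sZ)=h(Y+sZ)-h(sZ).$$

**Lemma 1 (Low-dimensional moves erase little).** *Let $Y,Y'$ be bounded and arbitrarily dependent. If $v=Y-Y'$ lies in a fixed subspace of dimension at most $d$, then*
$$\Psi(Y)\le\Psi(Y')+\frac d2\log\Big(2+\frac{4\,\mathbb E\|v\|^2}{s^2}\Big).$$

*Proof.* Let $\Pi$ project onto the subspace. Write $sZ=Z_1+Z_2$, where the summands are independent centered Gaussians with covariances $s^2(I-\Pi/2)$ and $s^2\Pi/2$. Then $Y+sZ=(Y'+Z_1)+(v+Z_2)$. Data processing and the independence of the two noises give
$$\Psi(Y)\le I(Y',v;\,Y'+Z_1,\,v+Z_2)\le I(Y';Y'+Z_1)+I(v;v+Z_2).$$
We have $h(Y'+Z_1)\le h(Y'+sZ)$ and $h(Z_1)\ge h(sZ)-\frac d2\log2$. So the first term is at most $\Psi(Y')+\frac d2\log2$. The Gaussian maximum-entropy bound on the subspace shows that the second is at most $\frac d2\log(1+2\mathbb E\|v\|^2/s^2)$. ∎

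*Proof of Theorem 1.* Assume that (b) fails. Put
$$s=\frac r{6\sqrt J},\qquad \Lambda=3+d\log\frac{37Ja}r.$$
With $\ell=\log(2da/r)\ge\log2$, we have $\log(37Ja/r)=\log740+\ell+\log\ell\le6+2\ell$. Hence
$$\Lambda\le9d+2d\ell\le15d\ell\le J/2. \tag{4}$$
Also $J\ge27d$.

*Step 1 (truncation).* Let $v_u=X_u-X_{u-1}$ and abbreviate $\Pi=\Pi_{i_u}$. Since $v_u\in V_{i_u}$,
$$\|X_u\|^2-\|X_{u-1}\|^2=\|\Pi X_u\|^2-\|\Pi X_{u-1}\|^2\le a^2. \tag{5}$$
The equality in (5) gives
$$\|v_u\|^2\le2\|\Pi X_u\|^2+2\|\Pi X_{u-1}\|^2\le4a^2+2\big(\|X_{u-1}\|^2-\|X_u\|^2\big).$$
Let $\alpha_u$ be the indicator of $\sum_{l\le u}\|v_l\|^2\le9JTa^2$. Summing the last display shows that $\alpha_N=1$ outside the event in (b). Thus $\Pr(\alpha_N=1)\ge1-1/J$.

Define $Y_u=X_0+\sum_{l\le u}\alpha_lv_l$. Then $Y_u=X_u$ when $\alpha_u=1$, the increment $Y_u-Y_{u-1}$ lies in $V_{i_u}$, and $Y_{u-1}$ is independent of $i_u$. Moreover, on every path,
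$$\sum_{u\le T}\|Y_u-Y_{u-1}\|^2\le9JTa^2. \tag{6}$$

*Step 2 (information about the last index).* We have
$$I(i_u;Y_u+sZ)=\Psi(Y_u)-\frac1k\sum_j\Psi(Y_u\mid i_u=j).$$
Conditioning on $i_u=j$ does not change the law of $Y_{u-1}$. Apply Lemma 1 to $(Y_{u-1},Y_u)$ under each such conditioning, and then use Jensen's inequality:
$$I(i_u;Y_u+sZ)\le\Psi(Y_u)-\Psi(Y_{u-1})+\frac d2\log\Big(2+\frac{4\,\mathbb E\|Y_u-Y_{u-1}\|^2}{s^2}\Big).$$
Now average over $u$. By Eq. (6) and Jensen's inequality, the last term contributes at most
$$\frac d2\log\big(2+1296J^2a^2/r^2\big)\le d\log(37Ja/r).$$

The other terms telescope to $\Psi(Y_T)/T$. By Eq. (6), $\|Y_T-X_0\|^2\le9JT^2a^2$, so the maximum-entropy bound gives
$$\Psi(Y_T)\le D\log(19Ja/r)+D\log T.$$
The first summand is at most $DJ/2\le T/2$ by Eq. (4). The second is at most $D\log(2D)+T/4\le T/2$. Therefore $\Psi(Y_T)\le T$.

Let $O=(Y_N+sZ,\alpha_N)$. The extra bit adds at most $\log2$, so
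$$I(i_N;O\mid N)\le1+\log2+d\log(37Ja/r)\le\Lambda-\log2. \tag{7}$$

*Step 3 (change of index).* The left side of Eq. (7) is the relative entropy between the laws of $(N,i_N,O)$ and $(N,i',O)$. Let $q_1$ and $q_0$ be the probabilities of
$$\{\alpha_N=1,\ \operatorname{dist}(Y_N+sZ,\mathcal C_j)\le r/2\}$$
for $j=i_N$ and $j=i'$, respectively.

Adding $sZ$ changes the distance to $\mathcal C_j$ by at most $s\|\Pi_jZ\|$. Since $\sqrt d+\sqrt{2J}\le3\sqrt J$, Gaussian concentration shows that this exceeds $r/2$ with probability at most $e^{-J}$. Because $X_N\in\mathcal C_{i_N}$, we obtain $q_1\ge1-1/J-e^{-J}\ge1-2/J$.

Data processing and Eq. (7) bound the binary relative entropy:
$$q_1\log(1/q_0)-\log2\le\operatorname{kl}(q_1,q_0)\le\Lambda-\log2.$$
Hence $\log(1/q_0)\le\Lambda(1+4/J)\le\Lambda+2$. Removing the Gaussian perturbation and using $J\ge2\Lambda\ge\Lambda+3$, we conclude that
$$\Pr\big(\operatorname{dist}(X_N,\mathcal C_{i'})\le r\big)\ge q_0-e^{-J}\ge(1-e^{-1})\,e^{-\Lambda-2}\ge p.\qquad∎$$

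### A.2 Deterministic bounds for training and sweeping

Call a round *accurate* if its value and gradient errors are both at most $\nu$. Throughout this subsection, all rounds are assumed accurate. For a round of arm $i$, write
$$z=x_i,\qquad z^\star=x_i^\star,\qquad g=\nabla f_i(z),\qquad M=\max\{\|G\|,\gamma\}.$$
For every $y\in\mathcal F$,
$$\|x^+-y\|^2-\|x-y\|^2=-2\theta\langle G,z-y_i\rangle+\theta^2G^\top S_iG,\qquad0\le\theta^2G^\top S_iG\le\theta\|G\|^2. \tag{8}$$
We use this identity as in the relaxation method of Motzkin & Schoenberg (1954).

**Lemma 2 (One round).**

*(i) $\|z-z^\star\|\le2\kappa\max\{\|G\|,\gamma'\}$.*

*(ii) If $\|G\|>\gamma'$, then $\langle G,z-z^\star\rangle\ge\frac45\|G\|^2$.*

*(iii) If $y\in\mathcal F$ and $\|y_i\|\le2$, then $\|x^+-y\|^2\le\|x-y\|^2-\frac\theta2M^2+100\theta$.*

*Proof.* Strong convexity gives $\|z-z^\star\|\le\kappa\|g\|$. Since $\nu\le\mu\gamma'/16$, part (i) follows.

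Cocoercivity gives $\langle g,z-z^\star\rangle\ge\|g\|^2$. If $\|G\|>\gamma'$, then
$$\langle G,z-z^\star\rangle\ge\|g\|\big(\|g\|-\kappa\nu\big)\ge\tfrac{15}{16}\cdot\tfrac{14}{16}\|G\|^2,$$
which proves (ii).

Parts (i) and (ii) imply $\langle G,z-z^\star\rangle\ge\frac45\|G\|^2-1$ in every round. Since $\|y_i-z^\star\|\le3$, the change in Eq. (8) is at most
$$\theta\big(-\tfrac35\|G\|^2+6\|G\|+2\big)\le-\tfrac\theta2\|G\|^2+92\theta.$$
Finally $M^2\le\|G\|^2+1$, which gives (iii). ∎

Taking $y=0$ in (iii) shows that each round raises $\|x\|^2$ by at most $100\theta$.

In each phase, fix a guess $c_i^\star$ within $\gamma/100$ of $x_i^\star$. We call it the *true guess* of arm $i$.

**Lemma 3 (Training).** *A training of arm $i$ that starts by round $t$ ends in $\mathcal C_{i,c_i^\star}$. Its number of rounds is at most*
$$2+\frac{7\kappa}\varepsilon\log\frac{800(t+1/\varepsilon)}{\gamma'^2}.$$

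*Proof.* In the last round, $\|z-z^\star\|\le2\kappa\gamma'$, and the update moves the block by at most $\gamma'$. The final block is therefore within $3\gamma/100$ of $z^\star$, and so within $\gamma/25$ of $c_i^\star$.

For the length, let $y=x-PE_iS_i^{-1}(x_i-z^\star)$, evaluated at the starting state. Then $y_i=z^\star$, and $x-y\in V_i$ throughout the training. By Eq. (1),
$$\rho\|x-y\|^2\le\|z-z^\star\|^2\le R\|x-y\|^2.$$
At the start, $\|x-y\|\le\|x\|+\rho^{-1/2}$ and $\|x\|^2\le100\theta t$. Hence $R\|x-y\|^2\le200t+2/\varepsilon$.

In a nonfinal round, Eq. (8) and Lemma 2(i)–(ii) show that $\|x-y\|^2$ falls by at least
$$\tfrac35\theta\|G\|^2\ge\tfrac3{20}\mu\varepsilon\|x-y\|^2.$$
Such a round also has $\|z-z^\star\|\ge\|g\|\ge\gamma'/2$, so $R\|x-y\|^2\ge\gamma'^2/4$. The geometric decay and these two endpoint bounds give the claim. ∎

**Lemma 4 (Sweeping).** *A test of a true guess produces an estimate. A sweep with $m$ tests lasts at most $400m\gamma^{-2}(1+\eta^2/\varepsilon)$ rounds. If $\eta=\chi^{-1/2}$, it lasts at most $400m\gamma^{-2}$ rounds.*

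*Proof.* By Eqs. (3) and (8), each nonfinal round of a test lowers $\|x-y\|^2$ by at least $\theta M^2/2\ge\theta\gamma^2/2$. Thus every test ends. This part does not use accuracy.

For a true guess, $\|y_i-z^\star\|\le\gamma/20$. If $\|G\|>\gamma$, Lemma 2(ii) gives $\langle G,z-y_i\rangle\ge\frac34\|G\|^2$. The test can therefore end only with $\|G\|\le\gamma$, which produces an estimate.

Now consider any test. Let its rounds be $l=1,\dots,n$ and its states be $x^1,\dots,x^{n+1}$. Put
$$w=\theta\sum_lM_l^2,\qquad v=x^{n+1}-x^1.$$
Apply the decrease just shown to the nonfinal rounds, and Lemma 2(iii) to the last round. This gives
$$\|x^{n+1}-y\|^2-\|x^1-y\|^2\le-w/2+100\theta.$$
Replacing $y$ by the sweep's initial state $X$ adds $2\langle v,y-X\rangle$ to the left side. Since $\|y-X\|\le r$,
$$\|x^{n+1}-X\|^2-\|x^1-X\|^2\le-w/2+100\theta+2r\|v\|. \tag{9}$$

We bound $\|v\|$ in two ways. First, $\|v\|\le\theta\sqrt R\sum_lM_l\le\sqrt R\,w/\gamma$. If $\eta=\chi^{-1/2}$, then $r=\gamma/(8\sqrt R)$, and so $2r\|v\|\le w/4$.

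Second, let $l_0\le n$ minimize $\|z^l-z^\star\|$. By Lemma 2(i),
$$\|z^l-z^{l_0}\|\le2\|z^l-z^\star\|\le4\kappa M_l\qquad(l\le n).$$
Equation (8) with $y=x^{l_0}$ then shows that round $l$ changes $\|x-x^{l_0}\|^2$ by at most $9\kappa\theta M_l^2$ in absolute value. Summing forward and backward from $l_0$ yields
$$\|x^1-x^{l_0}\|^2+\|x^{n+1}-x^{l_0}\|^2\le9\kappa w.$$
Hence $\|v\|^2\le18\kappa w$, and $2r\|v\|\le w/4+72\kappa r^2$ in all cases.

Sum Eq. (9) over the tests of the sweep. The left side telescopes to a nonnegative number, because the sweep starts at $X$. Therefore
$$\sum w\le m\,(400\theta+288\kappa r^2),$$
and the second term can be dropped if $\eta=\chi^{-1/2}$. Every round contributes at least $\theta\gamma^2$ to $\sum w$, and $\kappa r^2/\theta\le\eta^2/\varepsilon$. Both bounds follow. ∎

### A.3 Proof of Theorem 2

*Step 1 (correctness and termination).* Round $t$ is inaccurate with conditional probability at most $\delta/(4t^2)$. Thus all rounds are accurate with probability at least $1-\delta/2$.

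An accurate round with $\|G\|\le\gamma$ satisfies
$$|F-f_i^\star|\le\nu+\tfrac\kappa2(\gamma+\nu)^2\le\kappa\gamma^2.$$
A phase made of accurate rounds can therefore return only $i^\star$, and it does so if $4\kappa\gamma^2<\Delta$. Let $\gamma_*$ be the first threshold with this property. Then $\gamma_*^2\ge\Delta/(16\kappa)$, and the number of phases through $\gamma_*$ is $H=O(\mathcal L)$.

By the Borel–Cantelli lemma, almost surely only finitely many rounds are inaccurate. Every test ends. Every training ends as well, since the contraction in Lemma 3 applies from any state once the rounds are accurate. Each epoch deactivates at least the first arm it trains, so every phase ends. Some late phase is accurate and has $\gamma\le\gamma_*$. Hence the algorithm stops almost surely and is $\delta$-correct.

To bound the cost, switch to the exact oracle from the first inaccurate round onward, including that round. All rounds of this modified run are accurate, so it never passes phase $\gamma_*$. It coincides with the real run with probability at least $1-\delta/2$. We analyze it from now on. Write $J_e,T_e$ for the parameters of epoch $e$, and $J_*,T_*,p_*$ for those of phase $\gamma_*$. From Eq. (2) and the definition of $\eta$,
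$$J_e\le J_*\le C_d\mathcal L,\qquad T_e\le T_*\le C_dD\mathcal L,\qquad\frac1{p_*}\le C_d\Big(\frac{\mathcal L}{\eta\gamma_*}\Big)^d,\qquad K+\frac{D\eta^{-d}}\varepsilon\le d\,\Gamma. \tag{10}$$

*Step 2 (sweep rounds).* Each guess is tested at most once, so a phase contains at most $K(300/\gamma_*)^d$ tests. If $\eta\ne\chi^{-1/2}$, then $K\eta^2\le D\eta^{-d}$. In either case, Lemma 4 and Eq. (10) bound the total number of sweep rounds by
$$N_{\rm sw}\le C_d\,\mathcal L\,\gamma_*^{-d-2}\,\Gamma. \tag{11}$$

*Step 3 (two kinds of epochs).* Condition on the history before an epoch. Consider the training sequence obtained when the loop is not left before $u=T$. The exit coins are fresh, so the actual sequence has the law of this one stopped at an independent uniform time $N$. By Lemma 3, Theorem 1 applies to the active arms with targets $\mathcal C_{i,c_i^\star}$. Call the epoch *good* if alternative (a) holds for this conditional law, and *bad* otherwise.

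We use the following fact. If $U_e\in[0,1]$ is adapted, then $\exp\sum_e(\frac12\mathbb E[U_e\mid\text{past}]-U_e)$ is a supermartingale. Let $\lambda=\log(4/\delta)$. By Ville's inequality, with probability at least $1-\delta/4$,
$$\sum_e\mathbb E[U_e\mid\text{past}]\le2\sum_eU_e+2\lambda \tag{12}$$
holds simultaneously over all finite initial segments of epochs. All sums below are over such a segment.

*Step 4 (good epochs).* Let $U_e$ be the fraction of the active arms that epoch $e$ deactivates. By Lemma 4, an arm that is active at the start of an epoch still has its true guess, and it is deactivated if that guess is listed. Hence $\mathbb E[U_e\mid\text{past}]\ge p_*$ in a good epoch.

Within one phase, $\sum_eU_e\le\sum_{j\le K}1/j\le1+\log K$. Equation (12) therefore gives
$$\sum_{e\ \rm good}T_e\le\frac{2T_*}{p_*}\big(H(1+\log K)+\lambda\big). \tag{13}$$

*Step 5 (bad epochs).* Let $b_e$ indicate that the trainings of epoch $e$ lower $\|x\|^2$ by at least $4J_eT_ea^2$. In a bad epoch, $\mathbb E[b_e\mid\text{past}]\ge1/J_e$. Apply Eq. (12) to $U_e=J_eT_eb_e/(J_*T_*)$:
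$$\sum_{e\ \rm bad}T_e\le2\sum_eJ_eT_eb_e+2\lambda J_*T_*.$$

The quantity $\|x\|^2$ starts at zero and stays nonnegative. A training raises it by at most $a^2$, by Eq. (5), and a sweep round raises it by at most $100\theta$. Since $100\theta/a^2=25\kappa\varepsilon$,
$$4\sum_eJ_eT_eb_e\le\sum_eT_e+25\kappa\varepsilon N_{\rm sw}.$$
Combine the last two displays, and then use Eqs. (10), (11) and (13):
$$\sum_eT_e\le2\sum_{e\ \rm good}T_e+25\kappa\varepsilon N_{\rm sw}+4\lambda J_*T_*\le C_d\,\kappa\varepsilon\,\gamma_*^{-d-2}\mathcal L^{d+3}\,\Gamma. \tag{14}$$
This holds for every initial segment, so it bounds the total number of trainings.

*Step 6 (total cost).* By Lemma 3, each training has $O(\kappa\varepsilon^{-1}(\mathcal L+\log\tau))$ rounds. Equations (11) and (14) give
$$\tau\le Q\,(\mathcal L+\log\tau),\qquad Q=C_d\,\kappa^2\gamma_*^{-d-2}\mathcal L^{d+3}\,\Gamma.$$
Since $\log Q\le C_d\mathcal L$, it follows that $\tau\le C_dQ\mathcal L$. This is the first bound of the theorem.

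Every batch size is at most $1+2\sigma^2\nu^{-2}\log(16\tau^2/\delta)$, where $\nu\ge\mu^2\gamma_*^2/1600$. This gives the second bound. The failure probabilities sum to at most $\delta/2+\delta/4+\delta/4=\delta$. ∎

### A.4 Proof of Theorem 3

*Step 1 (couplings).* Both parts use $m$ groups of $n$ arms. Each group has a vector $\xi\in\mathbb R^d$, and its $j$-th arm has the block $W_j\xi$. The matrices $W_j$ are symmetric and satisfy
$$I\preceq W_j^2\preceq\chi I,\qquad\sum_jW_j^2=\rho^{-1}I.$$
The map $\xi\mapsto\sqrt\rho\,(W_j\xi)_j$ is an isometry. Hence $P$ has blocks $\rho W_jW_l$ within a group, and $S_j=\rho W_j^2$. A query of arm $j$ acts by $\xi^+=\xi-\theta\rho W_jG$ and leaves the other groups unchanged.

*Step 2 (arms must be visited).* Put $\bar\mu=(1+\mu)/2$. Every arm has the objective $\frac{\bar\mu}2\|z-z^\star\|^2+\Delta$, with its own $z^\star$ in the unit ball. The exception is one best arm, whose additive constant is zero. Say that an arm is *visited* if it is queried at a point with $\|z-z^\star\|<1/16$.

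Fix a suboptimal arm, and form an alternative instance by subtracting
$$2\Delta\big(1-256\|z-z^\star\|^2\big)_+^2$$
from its objective. The gradient of this term is $4096\Delta$-Lipschitz, and $4096\Delta\le(1-\mu)/2$. The alternative is therefore admissible. The modified arm keeps its minimizer and becomes best, with value $-\Delta$.

The two transcripts agree until this arm is visited. On the base instance, a $\delta$-correct rule thus stops without visiting it with probability at most $2\delta\le1/4$. By Markov's inequality, at least half of any fixed set of suboptimal arms is visited with probability at least $1/2$.

*Step 3 (residual budget).* Let $\beta=\theta\rho\bar\mu$, so that $\beta\chi\le1$ and $1/\beta\ge\mu/\varepsilon$. Write $e=W_j\xi-z^\star$ for the residual in a round. Then $\xi^+=\xi-\beta W_je$, and
$$\|\xi^+\|^2-\|\xi\|^2=-2\beta\langle e,e+z^\star\rangle+\beta^2\|W_je\|^2\le-\tfrac\beta2\|e\|^2+2\beta.$$
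Every group starts at zero. Summing over all rounds therefore gives, on every path,
$$\sum_{t\le\tau}\|e_t\|^2\le4\tau. \tag{15}$$
Join the consecutive states of each group by segments, obtaining one polygonal path per group.

*Step 4 (part (a)).* Take $W_j=I$ and $\rho=R=1/n$. Applying Step 2 to all suboptimal arms gives $\tau\ge K/4$ with probability at least $1/2$.

A maximal $\frac14$-separated subset of the unit ball that contains the origin has at least $4^d$ points. In each group, assign $\min\{n,2^d\}$ of its nonzero points as minimizers, repeating them if necessary. This creates $n'=m\min\{n,2^d\}\ge2$ distinct pairs of a group and a minimizer, which we call *sites*. Choose one suboptimal arm at each site that has one. By Step 2, at least $n'/4$ sites are visited with probability at least $1/2$.

Within a group, the open balls of radius $1/8$ around the sites are disjoint and exclude the origin. Each visited site therefore accounts for path length at least $1/16$. By Eq. (15), the total length is $\beta\sum_t\|e_t\|\le2\beta\tau$. Hence $\tau\ge n'/(128\beta)$. Since $n'=\min\{K,2^dD/d\}$, the larger of the two bounds proves (a).

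*Step 5 (construction for part (b)).* For an integer $q\ge1$, normalize the points of $\mathbb Z^d$ with sup norm $q$ to obtain a set $\mathcal U$ of unit vectors. Its size $n=(2q+1)^d-(2q-1)^d$ lies between $q^{d-1}$ and $C_dq^{d-1}$.

On the unit sphere, the map $u\mapsto u/\|u\|_\infty$ is $2\sqrt d$-Lipschitz from the Euclidean norm to the sup norm. Thus $\mathcal U$ is $\omega$-separated, with $\omega=1/(2q\sqrt d)$. It is invariant under signed permutations, so $\sum_{u\in\mathcal U}uu^\top=(n/d)I$.

Index the arms of each group by $u\in\mathcal U$, and set
$$W_u=\sqrt\chi\,(I-uu^\top)+uu^\top,\qquad z^\star=u.$$
The sum $\sum_uW_u^2$ is a multiple of the identity, which defines $\rho$, and $R=\rho\chi$.

Take $m=\lfloor D/d\rfloor$. Let $q$ be the largest integer with $\omega\ge\chi^{-1/2}$ and $mn\le K$. The hypotheses allow $q=1$, so
$$q\ge c_d\min\big\{\sqrt\chi,\ (K/D)^{1/(d-1)}\big\}. \tag{16}$$

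*Step 6 (a path functional).* Let $\mathcal R$ be the union of the rays through the points of $\mathcal U$. Since $\mathcal U=-\mathcal U$, it is a union of lines. Let $\Phi$ be the sum, over the paths of all groups, of
$$\int\operatorname{dist}(\xi,\mathcal R)\,\|d\xi\|+\int\big|\,d\|\xi\|^2\big|.$$

For an arm $u$, write $\xi=su+v$ with $v\perp u$. Its residual satisfies $\|e\|^2=(s-1)^2+\chi\|v\|^2$. A query of this arm produces a segment of length at most $\beta\sqrt\chi\|e\|\le\|e\|/\sqrt\chi$. That segment stays within $2\|e\|/\sqrt\chi$ of $\mathcal R$, so it contributes at most $2\beta\|e\|^2$ to the first integral. It contributes at most
$$2\beta\|e\|(\|e\|+1)+\beta\|e\|^2\le\beta(4\|e\|^2+1)$$
to the second. By Eq. (15),
$$\Phi\le25\beta\tau. \tag{17}$$

*Step 7 (cost of one visit).* Define
$$\Omega_u=\{su+v:\ v\perp u,\ |s-1|<\tfrac12,\ \|v\|<\omega/8\}.$$
The distance from $u$ to any other ray of $\mathcal R$ is at least $\omega/2$. A point of $\Omega_u$ is therefore more than $\omega/8$ from every other ray. Consequently the sets $\Omega_u$ are disjoint, and $\operatorname{dist}(\xi,\mathcal R)=\|v\|$ on $\Omega_u$.

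At a visit of arm $u$, we have $|s-1|<1/16$ and $\|v\|<1/(16\sqrt\chi)\le\omega/16$. The path starts outside $\Omega_u$. Consider its portion from the last entry into $\Omega_u$ before the visit up to the visit itself.

- If it enters at $\|v\|=\omega/8$, this portion contributes at least $(\omega/16)^2$ to the first integral.
- If it enters at $|s-1|=1/2$, it contributes at least $1/2$ to the second integral.

Each visited arm thus contributes at least $\omega^2/256$ to $\Phi$, on disjoint portions of the paths.

By Step 2, at least $mn/4$ arms are visited with probability at least $1/2$. On that event, Eq. (17) gives
$$\tau\ge\frac{mn\,\omega^2}{25600\,\beta}\ge c_d\,\mu\,\frac D\varepsilon\,q^{d-3}.$$
Substituting Eq. (16) proves (b). ∎
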